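# Revisiting and Simplifying the Theory of Optimal-Transport-based Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Unbalanced Optimal Transport (UOT) problem replaces the marginal constraints of Optimal Transport (OT) by convex penalties. Choi, Choi and Kang base their analysis of UOT-based generative models on two theorems. The first provides a unique Lipschitz optimal potential and uniform bounds on its competitors. The second shows that UOT plans converge to the OT plan as the penalty grows. We give short, self-contained proofs of both. The common idea is that the assumed strict convexity already forces convergence. For potentials, the inequality that proves uniqueness also proves existence, so the compactness argument can be deleted. For plans, one scalar inequality takes the place of duality, OT stability and semicontinuity of divergences. It also covers the Softplus penalty, which the original convergence theorem excludes.

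## 1 Introduction

Optimal Transport (OT) theory studies how to couple two distributions at the least cost (Villani, 2009). Unbalanced Optimal Transport (UOT) lets the marginals deviate from these distributions at a price (Liero et al., 2018; Chizat et al., 2018). Its semi-dual form is an adversarial objective in which a potential acts as the discriminator. The resulting generative model is called UOTM (Choi et al., 2023).

Choi et al. (2024) proved two theorems about this model. Their Theorem 3.1 (*Potential*) gives existence, uniqueness and uniform regularity for the semi-dual problem. Their Theorem 4.1 (*Plan*) justifies increasing the divergence weight during training. The first proof shows that a class of potentials is compact, and then treats uniqueness separately. The second combines earlier results on UOT, inequalities between divergences, and the stability theorem for optimal plans.

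Each theorem supports one half of that paper, so we prove both. (i) For the potential, we show that a minimizing sequence converges on the support of the data without passing to a subsequence. Its pointwise lower limit is then optimal. (ii) For the plan, we bound $|s-1|$ by the entropy function. This controls the mass and identifies the limiting marginals at the same time. The paper offers the following:

- A proof of the potential theorem, with explicit constants, whose only tool from analysis is Fatou's lemma.
- A proof of the plan theorem, under a weaker hypothesis, whose only tool is weak compactness of bounded sets of measures.
- Two by-products: convergence of minimizing sequences of potentials, and convergence of transport maps when they exist.

**Notations** Throughout, $\mu$ and $\nu$ are Borel probability measures on compact sets $\mathcal X,\mathcal Y\subset\mathbb R^d$, and $c(x,y)=\tau\|x-y\|_2^2$ with $\tau>0$. Fix $D>0$ such that $\|x-y\|_2\le D$ on $\mathcal X\times\mathcal Y$, and put
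$$M=\tau D^2,\qquad \ell=2\tau D.$$
Then $0\le c\le M$, and $c$ is $\ell$-Lipschitz in each variable. We write $\mathcal M_+$ for the finite positive measures on $\mathcal X\times\mathcal Y$, and $\pi_0,\pi_1$ for the marginals of $\pi\in\mathcal M_+$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. The remaining definitions are collected in Appendix A.

## 2 Background and Related Works

We first recall the optimization problems and then describe the existing proofs.

**OT and UOT** The Kantorovich problem and the $\alpha$-scaled UOT problem, for $\alpha>0$, are
$$C(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi, \tag{1}$$
$$C_{ub}^\alpha(\mu,\nu)=\inf_{\pi\in\mathcal M_+}\left[\int c\,d\pi+\alpha D_{\Psi_1}(\pi_0|\mu)+\alpha D_{\Psi_2}(\pi_1|\nu)\right]. \tag{2}$$
Here $D_{\Psi_i}$ is the Csiszár divergence of an entropy function $\Psi_i$. Let $g_i=\Psi_i^*$ be its convex conjugate, and let $v^c(x)=\inf_y\,(c(x,y)-v(y))$. The semi-dual problem for $\alpha=1$ is to minimize
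$$\mathcal L(v)=\int_{\mathcal X}g_1(-v^c)\,d\mu+\int_{\mathcal Y}g_2(-v)\,d\nu \tag{3}$$
over $v\in\mathcal C(\mathcal Y)$. A minimizer is an *optimal potential*. We never use the duality between Eq. 2 and Eq. 3.

**Existence through Compactness** The closest earlier argument for the potential theorem is that of Gallouët et al. (2021, Sec. 2.2), who also allow certain unbounded costs. They bound the $c$-concave competitors, obtain existence from the Arzelà–Ascoli theorem, and then obtain uniqueness from strict convexity. Choi et al. (2024) proceed in the same way. Compactness is also the route taken by Séjourné et al. (2019) for entropic UOT and by Savaré & Sodini (2024) for a more general formulation.

We keep the standard facts about $c$-transforms used in these works (Santambrogio, 2015, Ch. 1). For existence, we borrow the midpoint argument from the Hilbert projection theorem (Rudin, 1987, Thm. 4.10). The related stability estimates of Vacher & Vialard (2022) compare a potential with an optimal one. Our inequality compares two arbitrary potentials, so it can be used before an optimum is known to exist.

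**The Large-Penalty Limit** Choi et al. (2024) first quote from Choi et al. (2023) a divergence bound and the optimality of a UOT plan between its own marginals. They then quote a comparison between divergences and total variation, and conclude with the OT stability theorem (Villani, 2009, Thm. 5.20).

The shortest earlier route we know is the $\Gamma$-convergence argument. Versions for related problems appear in Chizat et al. (2018), Yang & Uhler (2019, Thm. 3.4) and Zhao & Jiang (2026). For Eq. 2, this route needs a mass bound, weak lower semicontinuity of divergences (Liero et al., 2018, Cor. 2.9), and the fact that zero divergence forces equality. We keep its comparison with balanced couplings and replace these three ingredients by one inequality. That inequality is a qualitative relative of the Pinsker-type bounds of Csiszár (1967). Its "$\varepsilon$ plus a constant multiple" form is the device familiar from Korovkin's theorem (Korovkin, 1953).

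## 3 Analyzing the UOTM Potential

In this section, we state the potential theorem and describe its proof. As in Choi et al. (2024), the functions $g_i$ are normalized by $g_i(0)=0$ and $g_i'(0)=1$, and the class of competitors is
$$\Gamma=\{v\in\mathcal C(\mathcal Y):\ \mathcal L(v)\le0,\ v^{cc}=v\}.$$

**Theorem 3.1.** *Suppose $g_1,g_2:\mathbb R\to\mathbb R$ are normalized, differentiable, strictly convex and non-decreasing, with a lower bound $-B$.*

*(a) Every $v\in\Gamma$ is $\ell$-Lipschitz and satisfies $\|v\|_\infty\le M+B$.*

*(b) Any two optimal potentials agree on $\operatorname{supp}\nu$, and their $c$-transforms agree on $\operatorname{supp}\mu$.*

*(c) An optimal potential $v^\star\in\Gamma$ exists. Every minimizing sequence in $\Gamma$ converges to $v^\star$ at each point of $\operatorname{supp}\nu$.*

The proof is in Appendix A. Part (b) is the precise meaning of uniqueness in the original theorem, whose proof identifies potentials almost everywhere. It gives uniqueness on all of $\mathcal Y$ when $\nu$ has full support. It gives uniqueness within $\Gamma$ when $\mu$ has full support, since $v=(v^c)^c$ there. Appendix B shows that the reference to supports cannot be dropped. The convergence statement in (c) is an addition to the original theorem.

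**Effect of the Cost** A $c$-concave potential oscillates by at most $M$, so any one of its values controls both integrals in Eq. 3. This gives the upper and lower bounds in (a) in a single line.

**Effect of Strict Convexity** Let $m=\inf_{\mathcal C(\mathcal Y)}\mathcal L$, and define the midpoint gaps
$$\Delta_i(s,t)=g_i(-s)+g_i(-t)-2g_i\!\left(-\tfrac{s+t}2\right).$$
They are continuous, zero for $s=t$, and positive otherwise. Testing $\mathcal L$ at $(v+w)/2$ gives
$$\int\Delta_1(v^c,w^c)\,d\mu+\int\Delta_2(v,w)\,d\nu\ \le\ \mathcal L(v)+\mathcal L(w)-2m. \tag{4}$$
**Applied to two minimizers, Eq. 4 gives uniqueness. Applied to two terms of a minimizing sequence, it gives existence.** We therefore need neither the Arzelà–Ascoli theorem nor the closedness of $\Gamma$.

## 4 Towards the OT Plan

In this section, we apply the same idea to the entropy functions.

**Motivation** Every coupling is admissible in Eq. 2 and pays no penalty. Hence an optimal UOT plan already has transport cost at most $C(\mu,\nu)$. Any limit with the correct marginals is then optimal, and only the marginals need to be controlled.

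**Method** For each $\varepsilon\in(0,1)$, convexity provides a finite $K$ such that
$$|s-1|\le\varepsilon+K\Psi_i(s)\qquad(s\ge0,\ i=1,2). \tag{5}$$
Integrating Eq. 5 shows that the marginals converge in total variation.

**Convergence** This argument only requires that $\Psi_i$ vanish nowhere except at $1$.

**Theorem 4.1.** *Suppose the entropy functions $\Psi_1,\Psi_2$ vanish only at $1$. This holds if they are strictly convex and finite on $(0,\infty)$. Let $\pi^\alpha$ be any optimal plan for Eq. 2. Then $\pi_0^\alpha\to\mu$ and $\pi_1^\alpha\to\nu$ in total variation as $\alpha\to\infty$. Every sequence $\alpha_n\to\infty$ has a subsequence along which $\pi^{\alpha_n}$ converges weakly to an optimal plan for Eq. 1. In particular, if Eq. 1 has a unique optimal plan $\pi^\star$, then $\pi^\alpha\to\pi^\star$ weakly.*

The last sentence is the original theorem, which presupposes uniqueness by speaking of *the* OT plan. Without uniqueness, subsequences are necessary (Appendix B).

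The weaker hypothesis matters in practice. The default choice in Choi et al. (2024) is the Softplus function $g(t)=2\log(1+e^t)-2\log2$. Its slopes lie in $(0,2)$, so its entropy function is infinite on $(2,\infty)$ and violates the original hypothesis. That entropy function vanishes only at $g'(0)=1$, so Theorem 4.1 applies.

**Transport Maps** Choi et al. (2024) list convergence of the maps as future work. Because the marginals converge in total variation, the usual passage from plans to maps (cf. Villani, 2009, Cor. 5.23) is available.

**Corollary 4.2.** *In Theorem 4.1, suppose that $\pi^\star$ is unique. Suppose also that $\pi^\star=(\mathrm{Id},T^\star)_\#\mu$ and $\pi^\alpha=(\mathrm{Id},T^\alpha)_\#\pi_0^\alpha$ for Borel maps $T^\star,T^\alpha:\mathcal X\to\mathcal Y$. Then $T^\alpha\to T^\star$ in $L^p(\mu)$ for $1\le p<\infty$.*

## 5 Conclusion

We reproved both theorems of Choi et al. (2024) by using a convexity gap to control a distance. Eq. 4 merges existence and uniqueness of the potential into one argument. Eq. 5 reduces the convergence of plans to a comparison of costs. Two limitations remain. The plan theorem still uses weak compactness and gives no rate for the plans. Also, the results concern the variational problems and do not establish convergence of neural network training.

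## Appendix A Proofs

**Notations and Assumptions** The setting is that of Sec. 1. Convexity of $\mathcal X$ and $\mathcal Y$ is not needed. Weak convergence of measures means convergence against every continuous function. Theorem 3.1 uses Fatou's lemma. Theorem 4.1 uses the fact that, on a compact metric space, a sequence of positive measures with bounded masses has a weakly convergent subsequence.

**The $c$-Transform** For bounded $u$ on $\mathcal X$, let $u^c(y)=\inf_x\,(c(x,y)-u(x))$. Comparing the two infima gives
$$u^c(y)-u^c(y')\le\sup_x\,\big(c(x,y)-c(x,y')\big)\le\min\{M,\ \ell\|y-y'\|_2\}. \tag{6}$$
The same bound holds for $v^c$ on $\mathcal X$.

The definition gives $v^{cc}\ge v$. Applying this to $v^c$ gives $v^{ccc}\ge v^c$. The transform reverses order, so also $v^{ccc}\le v^c$. Thus $v^{ccc}=v^c$, and since $g_2$ is non-decreasing,
$$(v^{cc})^{cc}=v^{cc},\qquad \mathcal L(v^{cc})\le\mathcal L(v). \tag{7}$$

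**Csiszár Divergence** An entropy function is a convex, lower semicontinuous $\Psi:\mathbb R\to[0,\infty]$ with $\Psi(1)=0$ and $\Psi=\infty$ on $(-\infty,0)$. Put $\Psi'(\infty)=\lim_{s\to\infty}\Psi(s)/s$. For a finite positive measure with Lebesgue decomposition $\rho=r\mu+\rho^\perp$,
$$D_\Psi(\rho|\mu)=\int\Psi(r)\,d\mu+\Psi'(\infty)\,\rho^\perp(\mathcal X),\qquad \|\rho-\mu\|_{TV}=\int|r-1|\,d\mu+\rho^\perp(\mathcal X),$$
with the convention $\infty\cdot0=0$.

**Theorem 3.1 (restated).** *Under the hypotheses of Sec. 3: (a) the members of $\Gamma$ are $\ell$-Lipschitz and bounded by $R:=M+B$; (b) optimal potentials agree on $\operatorname{supp}\nu$, and their transforms agree on $\operatorname{supp}\mu$; (c) $\Gamma$ contains an optimal potential, to which every minimizing sequence in $\Gamma$ converges on $\operatorname{supp}\nu$.*

*Proof.* **(a)** Let $v\in\Gamma$. Since $v=(v^c)^c$, it satisfies Eq. 6 and is $\ell$-Lipschitz. Let $t=v(y_0)$ be any of its values. Then $-v^c\ge t-M$ by the definition of $v^c$, and $-v\ge-t-M$ by Eq. 6. Convexity and the normalization give $g_i(s)\ge s$, and $g_i\ge-B$ by hypothesis. Hence
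$$0\ \ge\ \mathcal L(v)\ \ge\ g_1(t-M)+g_2(-t-M)\ \ge\ |t|-M-B.$$

**(b)** The infimum $m\ge-2B$ is finite. Let $v,w\in\mathcal C(\mathcal Y)$ and $z=(v+w)/2$. An infimum of averages is at least the average of the infima, so $z^c\ge(v^c+w^c)/2$. Since $g_1$ is non-decreasing,
$$2m\ \le\ 2\mathcal L(z)\ \le\ 2\int g_1\!\left(-\tfrac{v^c+w^c}2\right)d\mu+2\int g_2\!\left(-\tfrac{v+w}2\right)d\nu.$$
Subtracting from $\mathcal L(v)+\mathcal L(w)$ gives Eq. 4. If $v$ and $w$ are optimal, the right side of Eq. 4 is zero. Then $v=w$ $\nu$-a.e. and $v^c=w^c$ $\mu$-a.e. By continuity, these equalities hold on the supports.

**(c)** Since $0^c\ge0$, we have $\mathcal L(0)\le0$. By Eq. 7, $\Gamma$ therefore contains a sequence with $\mathcal L(v_n)\to m$. Take any such sequence and put
$$\bar v=\liminf_{n\to\infty}v_n\quad\text{on }\mathcal Y.$$
By (a), $\bar v$ is bounded and $\ell$-Lipschitz.

Fix $y\in\operatorname{supp}\nu$ and $\varepsilon\in(0,R)$. Let $U$ be the open ball in $\mathcal Y$ of radius $\varepsilon/\ell$ about $y$. Let $\delta>0$ be the minimum of $\Delta_2$ on $\{(s,t)\in[-R,R]^2:|s-t|\ge\varepsilon\}$. If $|v_n(y)-v_k(y)|\ge3\varepsilon$, then $|v_n-v_k|\ge\varepsilon$ on $U$, and Eq. 4 gives
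$$0<\delta\,\nu(U)\le\mathcal L(v_n)+\mathcal L(v_k)-2m.$$
This fails once $n$ and $k$ are large. So $(v_n(y))$ is Cauchy, and $v_n\to\bar v$ on $\operatorname{supp}\nu$.

Next, $-v_n^c(x)\ge v_n(y)-c(x,y)$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. Taking the lower limit in $n$ and then the supremum in $y$ gives $\liminf_n(-v_n^c)\ge-\bar v^c$. The $g_i$ are continuous, non-decreasing and bounded below, so Fatou's lemma yields
$$\mathcal L(\bar v)\le\int\liminf_n g_1(-v_n^c)\,d\mu+\int\lim_n g_2(-v_n)\,d\nu\le\liminf_n\mathcal L(v_n)=m.$$
Thus $\bar v$ is optimal. By Eq. 7, $v^\star=\bar v^{cc}$ is optimal and lies in $\Gamma$. By (b), every optimal potential equals $\bar v=\lim v_n$ on $\operatorname{supp}\nu$. ∎

**Theorem 4.1 (restated).** *If $\Psi_1,\Psi_2$ vanish only at $1$, the marginals of $\pi^\alpha$ converge to $\mu,\nu$ in total variation. Every sequence $\alpha_n\to\infty$ has a subsequence along which the plans converge weakly to an OT plan. If the OT plan is unique, the whole family converges to it.*

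*Proof.* A second zero of $\Psi_i$ would make it vanish on an interval. So strict convexity on $(0,\infty)$ implies the hypothesis.

Given $\varepsilon\in(0,1)$, choose $K\in(0,\infty)$ with $K\Psi_i(1\pm\varepsilon)\ge\varepsilon$ for both signs and $i=1,2$. By convexity and $\Psi_i(1)=0$, we have $K\Psi_i(s)\ge|s-1|$ whenever $|s-1|\ge\varepsilon$. This proves Eq. 5 and also $K\Psi_i'(\infty)\ge1$.

Couplings pay no penalty in Eq. 2, so
$$\int c\,d\pi^\alpha+\alpha D_{\Psi_1}(\pi_0^\alpha|\mu)+\alpha D_{\Psi_2}(\pi_1^\alpha|\nu)\le C(\mu,\nu)\le M. \tag{8}$$
All three terms on the left are nonnegative. Integrate Eq. 5 at the densities of the two marginals, and use $K\Psi_i'(\infty)\ge1$ for their singular parts. With Eq. 8, this gives
$$\|\pi_0^\alpha-\mu\|_{TV}+\|\pi_1^\alpha-\nu\|_{TV}\le2\varepsilon+KM/\alpha.$$
Letting $\alpha\to\infty$ and then $\varepsilon\to0$ proves that the marginals converge.

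In particular, the masses are bounded along any sequence $\alpha_n\to\infty$, so a subsequence of the plans has a weak limit $\pi$. Its marginals are $\mu$ and $\nu$. Since $c$ is continuous, Eq. 8 gives $\int c\,d\pi\le C(\mu,\nu)$. Hence $\pi$ is optimal. If $\pi^\star$ is the only optimal plan, then every sequence has a subsequence converging to $\pi^\star$, and so $\pi^\alpha\to\pi^\star$. ∎

*Proof of Corollary 4.2.* Let $S:\mathcal X\to\mathbb R^d$ be continuous. The functions $\|T^\alpha-S\|_2$ are uniformly bounded. Total variation convergence of $\pi_0^\alpha$ and weak convergence of $\pi^\alpha$ therefore give
$$\int\|T^\alpha-S\|_2\,d\mu=\int\|y-S(x)\|_2\,d\pi^\alpha+o(1)\ \longrightarrow\ \int\|T^\star-S\|_2\,d\mu.$$
Hence $\limsup_\alpha\|T^\alpha-T^\star\|_{L^1(\mu)}\le2\|T^\star-S\|_{L^1(\mu)}$. Continuous maps are dense in $L^1(\mu;\mathbb R^d)$, so the left side is zero. The maps are uniformly bounded, so convergence also holds in $L^p(\mu)$ for every finite $p$. ∎

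## Appendix B Additional Discussions on Uniqueness

These examples show that our readings of uniqueness lose nothing, because the stronger readings are false.

**Potentials Outside the Support** If $\operatorname{supp}\nu\ne\mathcal Y$, let $w=v^\star-\operatorname{dist}(\cdot,\operatorname{supp}\nu)$. Then $w^c\ge(v^\star)^c$ and $w=v^\star$ $\nu$-a.e. So $w$ is a second Lipschitz optimal potential.

Requiring $c$-concavity does not restore uniqueness in general. Take $\mathcal X=\mathcal Y=[-1,1]$ and $\mu=\nu=\delta_0$. Every $v$ satisfies $\mathcal L(v)\ge-v^c(0)-v(0)\ge0$. Both $v(y)=0$ and $v(y)=\tau y^2$ satisfy $v^{cc}=v$ and $\mathcal L(v)=0$.

**Several OT Plans** Take $\mathcal X=\mathcal Y=[-1,1]^2$, with $\mu$ uniform on $\{(\pm1,0)\}$ and $\nu$ uniform on $\{(0,\pm1)\}$. Let $\Psi_1(s)=\Psi_2(s)=s\log s-s+1$. A plan with finite objective is concentrated on the product of the supports, where $c=2\tau$.

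By Jensen's inequality, such a plan of mass $s$ has objective at least $2\tau s+2\alpha\Psi_1(s)$. Equality holds for $s\gamma$ with any $\gamma\in\Pi(\mu,\nu)$. Minimizing in $s$ shows that $e^{-\tau/\alpha}\gamma$ is optimal for every coupling $\gamma$. Alternating between two couplings along $\alpha=1,2,\dots$ gives optimal plans that do not converge.
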